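# When the basic constraint qualification implies the epigraph hull property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ng and Pong showed that the basic constraint qualification (BCQ) for a convex inequality system implies the conical epigraph hull property (EHP) if every continuous linear functional bounded above on the solution set attains its supremum there. They proved a parallel result for the Pshenichnyi–Levin–Valadier property and the convex EHP. We replace both attainment hypotheses by necessary and sufficient conditions, for arbitrary families in locally convex spaces and for countable families in normed spaces. For the BCQ the two conditions differ, and the weaker one also covers conic constraints in normed spaces. We give a geometric criterion for the weaker condition when the solution set has nonempty interior and is given by lower semicontinuous closed convex pointwise constraints in $C(Q,\mathbb R^d)$, with $Q$ compact metric. We also show that it holds for all continuous compact convex pointwise constraints. Applications include a characterization of reflexive Banach spaces.

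**Key words:** Convex inequality system, basic constraint qualification, epigraph hull property, support functional, pointwise constraint, strong CHIP.

**AMS(MOS) Subject Classifications.** Primary, 90C34; 90C25. Secondary, 52A07; 46B10; 90C46.

## 1 Introduction

Consider a system
$$g_i(x)\le 0\quad\text{for each } i\in I, \tag{1.1}$$
where the $g_i$ are proper convex functions on a locally convex space $X$. Let $S$ be its solution set and let $G=\sup_i g_i$. The basic constraint qualification (BCQ) describes the normal cones of $S$ in terms of the $g_i$. The conical epigraph hull property (conical EHP) describes all linear inequalities valid on $S$. Their counterparts for $G$ are the Pshenichnyi–Levin–Valadier (PLV) property and the convex EHP.

Li, Ng and Pong [13, Theorem 4.1] proved that the convex EHP implies the PLV property and that the conical EHP implies the BCQ. They obtained the converse implications under the respective *attainment conditions*
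$$\operatorname{dom}G^*\subseteq\operatorname{im}\partial G\qquad\text{and}\qquad \operatorname{dom}\sigma_S\subseteq\operatorname{im}\partial\delta_S \tag{1.2}$$
(see Remark 2.1 for a convention needed here). Earlier results of this kind concern compact solution sets in $\mathbb R^n$ [14] and families of sets [12]. Qualifications of both types have been used to characterize Farkas lemmas, optimality conditions and Lagrange duality [2–6]. To our knowledge, the exact scope of the converse implications has not been determined. The conditions (1.2) are restrictive: by James' theorem, a bounded closed convex set in a Banach space satisfies the second one only if it is weakly compact.

In this paper we determine the functions $G$ and the sets $S$ for which the converse implications hold. Section 3 treats arbitrary families, in the generality of [13], by a short argument. Section 4 treats countable families in normed spaces. There the exact condition on $S$ is a one-sided uniform boundedness principle for support functionals, and it also covers conic constraints.

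The main work is in section 5, on sets of continuous $\mathbb R^d$-valued functions on a compact metric space that are defined by pointwise constraints. We show that the condition of section 4 holds for continuous compact convex constraints. For lower semicontinuous closed convex constraints with $\operatorname{int}S\ne\emptyset$, we characterize it geometrically. For example, if $S$ is the unit ball of the complex space $C[0,1]$, then the BCQ implies the conical EHP for every countable system with solution set $S$, but not for every uncountable one. Section 6 gives applications to conic programming and to the strong conical hull intersection property (strong CHIP).

The use of increasing covers by weak\* compact convex sets goes back to Fonf and Lindenstrauss [7], and their description by separating sequences to Kalenda [9, Lemma 2.1]. Those works concern the norm closure of the union of the cover. For the EHP we need the union itself.

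## 2 Notations and preliminary results

Throughout, $X$ is a real locally convex Hausdorff space. We write $f^*$, $\partial f$, $\delta_S$, $\sigma_S$ and $N_S$ for the conjugate, subdifferential, indicator function, support function and normal cone. The convex hull and the convex conical hull are denoted by co and cone. The elements of $\operatorname{im}\partial\delta_S$ are the *support functionals* of $S$.

We identify $p=(x^*,\alpha)\in X^*\times\mathbb R$ with the affine function $p(x)=\langle x^*,x\rangle-\alpha$, and put $e=(0,1)$. For a proper convex function $f$ we then have $\operatorname{epi}f^*=\{p:p\le f\}$. Such a $p$ is *tight* if $\alpha=f^*(x^*)$, and it *touches* $f$ if $p(x)=f(x)$ for some $x$. Define
$$T(f):=\{(x^*,\alpha)\in\operatorname{epi}f^*:x^*\in\operatorname{im}\partial f\}=\{p\le f:p\text{ touches }f\}+\mathbb R_+e .$$

A set $D\subseteq X^*\times\mathbb R$ is *upper* if $D+\mathbb R_+e\subseteq D$. An upper set that does not contain $\operatorname{epi}f^*$ omits a tight element. If $D\subseteq\operatorname{epi}f^*$ is nonempty, upper, convex and $w^*$-closed, it is the epigraph of a proper $w^*$-lower semicontinuous convex function. The biconjugation theorem then gives
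$$\operatorname{epi}g^*=D\quad\text{for } g:=\sup_{p\in D}p. \tag{2.1}$$

We always assume that $G$ is proper, and that $S\neq\emptyset$ when the BCQ or the conical EHP is discussed. Put
$$\mathcal H:=\operatorname{co}\bigcup_{i\in I}\operatorname{epi}g_i^*\subseteq\operatorname{epi}G^*,\qquad \mathcal K:=\operatorname{cone}\Big(\{e\}\cup\bigcup_{i\in I}\operatorname{epi}g_i^*\Big)\subseteq\operatorname{epi}\sigma_S .$$

**Definition 2.1.** *The family $\{g_i:i\in I\}$ has*

(i) *the PLV property if $\partial G(x)=\operatorname{co}\bigcup\{\partial g_i(x):g_i(x)=G(x)\}$ for each $x\in X$;*

(ii) *the BCQ if $N_S(x)=\operatorname{cone}\bigcup\{\partial g_i(x):g_i(x)=0\}$ for each $x\in S$, where $\operatorname{cone}\emptyset=\{0\}$;*

(iii) *the convex EHP if $\mathcal H=\operatorname{epi}G^*$, and the conical EHP if $\mathcal K=\operatorname{epi}\sigma_S$.*

**Remark 2.1.** The generator $e$ is not listed in [13]. Adding it amounts to adding the constraint $-1\le0$, and changes nothing if the family contains an indicator function. It is already needed for the converse under (1.2). Indeed, the single constraint $x\le0$ on $\mathbb R$ satisfies the BCQ and (1.2), but $e\notin\operatorname{cone}(\{1\}\times\mathbb R_+)$.

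The following lemma isolates the argument of [13, Theorem 4.1].

**Lemma 2.1.** *The PLV property holds if and only if $T(G)\subseteq\mathcal H$. The BCQ holds if and only if $T(\delta_S)\subseteq\mathcal K$.*

*Proof.* The inclusions $\supseteq$ in Definition 2.1(i) and (ii) always hold. Let $x^*\in\partial G(x)$ and put $p=G(x)+\langle x^*,\cdot-x\rangle$.

Suppose $x^*$ is a convex combination of subgradients $x_i^*\in\partial g_i(x)$ with $g_i(x)=G(x)$. Then $p$ is the same combination of the minorants $g_i(x)+\langle x_i^*,\cdot-x\rangle$, so $p\in\mathcal H$. Conversely, suppose $p=\sum\lambda_ip_i$ is a convex combination with $\lambda_i>0$ and $p_i\le g_i$. Evaluation at $x$ gives $p_i(x)=g_i(x)=G(x)$, so the slope of $p_i$ lies in $\partial g_i(x)$. Since $\mathcal H$ is upper, the first assertion follows.

For the second, take $x^*\in N_S(x)$ and $p=\langle x^*,\cdot-x\rangle$, and argue in the same way with nonnegative combinations. If $p=\sum\lambda_ip_i+re$ with $\lambda_i>0$, $p_i\le g_i$ and $r\ge0$, evaluation at $x$ gives $r=0$ and $p_i(x)=g_i(x)=0$. $\square$

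## 3 The Finite Attainment Property

**Definition 3.1.** *A proper convex function $f$ has the finite attainment property (FAP) if $\operatorname{epi}f^*=\operatorname{co}T(f)$. A nonempty convex set $S$ has the FAP if $\delta_S$ does.*

Thus $S$ has the FAP when each $x^*\in\operatorname{dom}\sigma_S$ is a finite sum of support functionals $x_k^*$ with $\sigma_S(x^*)=\sum_k\sigma_S(x^*_k)$. The summands need not have a common maximizer.

**Theorem 3.1.** *Let $G$ be a proper convex function and $S$ a nonempty convex set.*

(i) *The PLV property implies the convex EHP for all families with sup-function $G$ if and only if $G$ has the FAP.*

(ii) *The BCQ implies the conical EHP for all families with solution set $S$ if and only if $S$ has the FAP.*

*Proof.* Sufficiency follows from Lemma 2.1, since $\mathcal H$ and $\mathcal K$ are convex.

For necessity, let $f=G$ in (i) and $f=\delta_S$ in (ii). If the FAP fails, there is a tight $p_0\in\operatorname{epi}f^*\setminus\operatorname{co}T(f)$. Consider the family consisting of the affine functions in $T(f)$ and the functions $f-1/n$, $n\in\mathbb N$. Its sup-function is $f$. By Lemma 2.1 it has the PLV property, and in (ii) it has solution set $S$ and satisfies the BCQ.

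A convex combination of minorants of $f$ that gives positive weight to a minorant of some $f-1/n$ is not tight. Hence every tight element of $\mathcal H$ lies in $\operatorname{co}T(f)$, and $p_0\notin\mathcal H$. When $f=\delta_S$, the same holds for nonnegative combinations, and $\operatorname{co}T(\delta_S)$ is a cone containing $e$. Hence $p_0\notin\mathcal K$. $\square$

In finite dimensions, attainment is needed only on the extreme structure of $\operatorname{epi}f^*$.

**Proposition 3.1.** *Let $f$ be proper and convex on $\mathbb R^d$, with $\operatorname{int}\operatorname{dom}f\ne\emptyset$. Then $f$ has the FAP if and only if $T(f)$ contains every extreme point and every half-line face of $\operatorname{epi}f^*$.*

*Proof.* A recession direction $q$ of $\operatorname{epi}f^*$ satisfies $q\le0$ on $\operatorname{dom}f$, so $\operatorname{epi}f^*$ contains no line. By Klee's theorem [11], it is the convex hull of its extreme points and half-line faces. This gives sufficiency.

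Assume the FAP. Every extreme point then lies in $T(f)$, and hence so does every vertical half-line face. Let $p+\mathbb R_+q$ be a nonvertical half-line face. Its points are tight. Since $p+q\in\operatorname{co}T(f)$, some $p+\lambda q$ with $\lambda>0$ lies in $T(f)$, and so touches $f$ at a point $x$. As $p(x)\le f(x)$ and $q(x)\le0$, both are equalities. Hence every point of the half-line touches $f$ at $x$. $\square$

**Example 3.1.** Let $G(x,y)=\max\{\exp x,\,y,\,-y\}$ on $\mathbb R^2$. Its infimum $0$ is not attained, so (1.2) fails. By [18, Theorem 16.5], each affine minorant of $G$ is a convex combination of affine minorants of the three functions. The functions $\pm y$ and the tangents of $\exp x$ all touch $G$. The only other tight minorant of $\exp x$ is $0=\frac12y+\frac12(-y)$. Hence $G$ has the FAP.

**Example 3.2.** Every order interval $S=[a,b]$ in a Banach lattice has the FAP, whether or not it is weakly compact. Indeed, $\sigma_S(x^*)=\langle (x^*)^+,b\rangle-\langle (x^*)^-,a\rangle$, and the functionals $(x^*)^+$ and $-(x^*)^-$ attain their suprema at $b$ and $a$.

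## 4 The Sequential Attainment Property

In this section $X$ is a normed space, and $B^*$ is the closed unit ball of $X^*\times\mathbb R$.

**Definition 4.1.** (i) *A nonempty convex set $S$ has the conical sequential attainment property (conical SAP) if the following holds for all sequences $y_n\in X$ and $\tau_n\ge0$. Whenever*
$$\sup_n\big(\langle x^*,y_n\rangle-\tau_n\sigma_S(x^*)\big)<\infty \tag{4.1}$$
*for every support functional $x^*$ of $S$, (4.1) holds for every $x^*\in\operatorname{dom}\sigma_S$.*

(ii) *A proper convex function $G$ has the convex SAP if the following holds for all sequences $y_n\in X$ and $r_n\in\mathbb R$. Whenever each $p\in T(G)$ satisfies $p(y_n)\le r_n$ for all large $n$, so does each $p\in\operatorname{epi}G^*$.*

**Definition 4.2.** *A subset of $X^*\times\mathbb R$ is of countable type if it is the union of an increasing sequence of $w^*$-compact convex sets. A family is of countable type if its cone $\mathcal K$ is.*

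We recall the conic setting of [13]. Let $C\subseteq X$ be convex, let $K$ be a closed convex cone in a space $Z$, and let $K^\oplus$ be its positive polar. Let $g:X\to Z\cup\{\infty\}$ be $K$-convex. For $\lambda\in K^\oplus$, the function $\lambda g$ equals $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}g$ and $+\infty$ elsewhere. The family
$$\{\delta_C,\ \lambda g:\lambda\in K^\oplus\} \tag{4.2}$$
has solution set $C\cap g^{-1}(-K)$.

**Proposition 4.1.** *If $I$ is countable, then $\mathcal H$ and $\mathcal K$ are of countable type. If $Z$ is normed, then the family (4.2) is of countable type.*

*Proof.* For $I\subseteq\mathbb N$, use the sets $D_n=\operatorname{co}\bigcup_{i\le n}(\operatorname{epi}g_i^*\cap nB^*)$ and $n\operatorname{co}(D_n\cup\{0,e\})$.

For (4.2), the pairs $(p,\lambda)$ with $\lambda\in K^\oplus$ and $p\le\lambda g$ form a $w^*$-closed convex cone. Its part with $p\in nB^*$ and $\|\lambda\|\le n$ projects onto a $w^*$-compact convex set $E_n\subseteq X^*\times\mathbb R$. Then $\mathcal K=\bigcup_n\big((\operatorname{epi}\sigma_C\cap nB^*)+E_n\big)$. $\square$

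**Theorem 4.1.** *For a nonempty convex set $S\subseteq X$, the following statements are equivalent:*

(i) *$S$ has the conical SAP.*

(ii) *Every convex cone of countable type that contains $T(\delta_S)$ contains $\operatorname{epi}\sigma_S$.*

(iii) *The BCQ implies the conical EHP for all families of countable type with solution set $S$.*

(iv) *The BCQ implies the conical EHP for all families of two functions with solution set $S$.*

*If $X$ is a Banach space and $S$ is closed, they are also equivalent to:*

(v) *The BCQ implies the conical EHP for every single Lipschitz convex constraint with solution set $S$.*

*Proof.* For given $y_n$ and $\tau_n$, write $\ell_n(x^*,\alpha)=\langle x^*,y_n\rangle-\tau_n\alpha$.

(i)⇒(ii). Let $\mathcal C=\bigcup_nD_n$ be such a cone, with the $D_n$ as in Definition 4.2 and $0\in D_1$. It is upper because $e\in T(\delta_S)$. Suppose that it omits a tight $p_0\in\operatorname{epi}\sigma_S$. Then $p_0/n$ lies outside the $w^*$-closed convex set $D_n+\mathbb R_+e$. Separation gives $\ell_n$ with $\ell_n\le1$ on this set and $\ell_n(p_0)>n$. Necessarily $\tau_n\ge0$. Each element of $T(\delta_S)$ lies in $D_n$ for large $n$. So (4.1) holds for all support functionals and fails for the slope of $p_0$, contradicting (i).

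The implication (ii)⇒(iii) follows from Lemma 2.1. By Proposition 4.1, (iii) implies (iv) and (v).

It remains to show that (iv) and (v) fail when (i) does. Take $y_n,\tau_n$ violating the conical SAP, and put
$$D=\{p=(x^*,\alpha)\in\operatorname{epi}\sigma_S:\ \|x^*\|\le1,\ \ell_n(p)\le1\text{ for all }n\},\qquad g=\sup_{p\in D}p .$$
The function $g$ is convex and 1-Lipschitz, and $0\le g\le\operatorname{dist}(\cdot,S)$. By (2.1), $\operatorname{epi}g^*=D$. Moreover,
$$\operatorname{cone}D=\{p\in\operatorname{epi}\sigma_S:\sup_n\ell_n(p)<\infty\}.$$
This cone contains $T(\delta_S)$ and omits a tight $p_0\in\operatorname{epi}\sigma_S$.

The family $\{g,\delta_S-1\}$ has solution set $S$ and satisfies the BCQ by Lemma 2.1. As in Theorem 3.1, the tight elements of its cone $\mathcal K$ lie in $\operatorname{cone}D$. Hence $p_0\notin\mathcal K$, and (iv) fails.

A closed convex set in a Banach space is the intersection of its supporting half-spaces [1]. In that case $T(\delta_S)\subseteq\operatorname{cone}D$ gives $\{g\le0\}=S$, so (v) fails as well. $\square$

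**Theorem 4.2.** *Let $G$ be a proper convex function on $X$. The PLV property implies the convex EHP for all countable families with sup-function $G$ if and only if $G$ has the convex SAP.*

*Proof.* Suppose that a countable family has the PLV property and that $p_0\in\operatorname{epi}G^*\setminus\mathcal H$. Write $\mathcal H=\bigcup_nD_n$ as in Definition 4.2. Since $p_0\notin D_n+\mathbb R_+e$, (2.1) yields $y_n$ and $r_n$ with
$$p(y_n)\le r_n<p_0(y_n)\quad\text{for all }p\in D_n .$$
(This is trivial if $D_n=\emptyset$.) As $T(G)\subseteq\mathcal H$, the convex SAP fails.

Conversely, let $y_n,r_n$ violate the convex SAP. The sets
$$D_m=\{p\in\operatorname{epi}G^*:p(y_n)\le r_n\text{ for all }n\ge m\}$$
are increasing, upper, convex and $w^*$-closed. Their union contains $T(G)$ and omits a tight $p_0$. Form the family of the functions $\sup_{p\in D_m}p$, for nonempty $D_m$, and the functions $G-1/m$, $m\in\mathbb N$. Its sup-function is $G$, and it has the PLV property by (2.1) and Lemma 2.1. The tight elements of $\mathcal H$ lie in $\bigcup_mD_m$, so $p_0\notin\mathcal H$. $\square$

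## 5 Pointwise Constraints

Let $Q$ be a compact metric space and $X=C(Q,\mathbb R^d)$. Then $X^*$ is the space of $\mathbb R^d$-valued Borel measures on $Q$. We write $\varepsilon_t$ for the unit mass at $t$. Let $\Phi:Q\rightrightarrows\mathbb R^d$ be lower semicontinuous with nonempty closed convex values, and put
$$S=\{x\in X:x(t)\in\Phi(t)\text{ for each }t\in Q\},\qquad s(t,h)=\sigma_{\Phi(t)}(h).$$
The function $s$ is lower semicontinuous. We use three known facts.

**Fact 5.1** (Michael [15]). A continuous selection of $\Phi$ on a closed subset of $Q$ extends to an element of $S$.

**Fact 5.2** ([19, Theorem 6]; see also [16]). If $\theta$ is a finite positive Borel measure and $h\in L^1(\theta,\mathbb R^d)$, then $\sigma_S(h\theta)=\int s(t,h(t))\,d\theta$.

**Fact 5.3** ([20, Chapter 4]). The space $\mathscr F$ of all closed subsets of $\mathbb R^d$, with Painlevé–Kuratowski convergence, is compact and metrizable. Its topology is generated by the maps $F\mapsto\operatorname{dist}(q,F)\in[0,\infty]$, $q\in\mathbb Q^d$. If convex sets $F_n$ converge to $F\ne\emptyset$, then $F$ is convex and the nearest point projections satisfy $P_{F_n}(z)\to P_F(z)$ for each $z$.

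For a closed convex set $U\subseteq\mathbb R^d$, put $F_U(h)=\{z\in U:\langle h,z\rangle=\sigma_U(h)\}$. As usual, $\limsup F_n$ is the set of limits of convergent sequences $z_k\in F_{n_k}$ with $n_k\to\infty$.

The next lemma is the key step. Its proof is a gliding hump construction. Starting from a functional outside the given cone, it produces another one outside the cone that is a finite sum of elements of $T(\delta_S)$.

**Lemma 5.1.** *Let $\theta$ be a finite positive Borel measure, and let $h:Q\to\mathbb R^d$ be Borel with $|h|$ and $s(\cdot,h(\cdot))$ integrable. Put $F(t)=F_{\Phi(t)}(h(t))$. Suppose that $F(t)\neq\emptyset$ on a Borel set $A_0$ of full measure, and that*
$$\Phi(t)\cap\limsup F(t_n)\ne\emptyset\quad\text{whenever }t\in Q,\ t_n\in A_0\setminus\{t\},\ t_n\to t. \tag{5.1}$$
*Then $(h\theta,\sigma_S(h\theta))$ belongs to every convex cone $\mathcal C$ of countable type containing $T(\delta_S)$.*

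*Proof.* For a Borel set $A$, define
$$m(A)=\Big(1_Ah\theta,\int_As(t,h(t))\,d\theta\Big),\qquad\rho(A)=\int_A\big(|h(t)|+|s(t,h(t))|\big)\,d\theta .$$
Then $m$ is additive and $\|m(A)\|\le\rho(A)$. The affine function $m(A)$ is nonpositive on $S$. It vanishes at each $x\in S$ satisfying $x(t)\in F(t)$ on $A$.

The graph of $F$ is Borel. So the sets $\{t:\operatorname{dist}(q,F(t))<a\}$ are analytic, and hence $\theta$-measurable. After removing a null set from $A_0$, we may assume that
$$\zeta:A_0\to Q\times\mathscr F,\qquad\zeta(t)=(t,F(t)),$$
is Borel. For each $k$, fix a partition of $Q\times\mathscr F$ into $N_k$ Borel sets of diameter at most $1/k$. Put $c_0=1$ and $c_k=N_1\cdots N_k$.

Write $\mathcal C=\bigcup_kD_k$ as in Definition 4.2, with $D_1\neq\emptyset$. By Fact 5.2, we must show that $p_0:=m(A_0)$ lies in $\mathcal C$. Suppose that it does not.

*Step 1.* We construct Borel sets $A_k\subseteq A_{k-1}$ and compact sets $L_k\subseteq A_{k-1}\setminus A_k$ such that $\zeta|_{L_k}$ is continuous, $\operatorname{diam}\zeta(A_k)\le1/k$, and
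$$p_k:=\sum_{j=1}^kc_{j-1}m(L_j)+c_km(A_k)\notin\mathcal C .$$
Assume that this has been done up to $k-1$. The $D_j$ are norm closed, so
$$\eta_k:=2^{-k-1}\min\{1,\operatorname{dist}(p_0,D_1),\dots,\operatorname{dist}(p_{k-1},D_k)\}>0 .$$
By Lusin's theorem, there is a compact $L_k\subseteq A_{k-1}$ such that $\zeta|_{L_k}$ is continuous and $R:=A_{k-1}\setminus L_k$ satisfies $2c_k\rho(R)\le\eta_k$. Pulling back the $k$th partition by $\zeta$ splits $R$ into sets $R_1,\dots,R_{N_k}$. The $N_k$ points
$$\sum_{j=1}^kc_{j-1}m(L_j)+c_km(R_i),\qquad i=1,\dots,N_k,$$
have average $p_{k-1}$. Since $\mathcal C$ is convex, one of them lies outside $\mathcal C$. Let $A_k$ be the corresponding $R_i$. We then have
$$\|p_k-p_{k-1}\|=\|c_km(A_k)-c_{k-1}m(R)\|\le\eta_k,\qquad c_k\rho(A_k)\le\eta_k. \tag{5.2}$$

*Step 2.* By (5.2) and $L_{k+1}\subseteq A_k$, the $p_k$ converge in norm to the absolutely convergent sum
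$$p=\sum_{j=1}^\infty c_{j-1}m(L_j).$$
For every $k$,
$$\|p-p_{k-1}\|\le\sum_{j\ge k}\eta_j\le\tfrac12\operatorname{dist}(p_{k-1},D_k).$$
Hence $p\notin\mathcal C$.

*Step 3.* We obtain a contradiction by showing that $p\in\mathcal C$. The map $t\mapsto P_{F(t)}(0)$ is continuous on $L_j$, and it extends to an element of $S$ by Fact 5.1. Thus each $m(L_j)$ lies in $T(\delta_S)$. It therefore suffices to show that some tail of the series lies in $T(\delta_S)$. We may assume that infinitely many $L_j$ are nonempty.

The closures of the sets $\zeta(A_k)$ then decrease to one point $(\bar t,\bar F)$, and the sets $\zeta(L_j)$ approach this point uniformly. The $L_j$ are pairwise disjoint, so there is $j_0$ with $\bar t\notin L_j$ for $j>j_0$. Choose a point in each nonempty $L_j$ with $j>j_0$. Applying (5.1) to these points gives $z\in\Phi(\bar t)\cap\bar F$.

The set $L=\{\bar t\}\cup\bigcup_{j>j_0}L_j$ is compact, and each $L_j$ with $j>j_0$ is relatively open in it. Define $x(\bar t)=z$, and $x(t)=P_{F(t)}(z)$ elsewhere on $L$. Since $P_{\bar F}(z)=z$, Fact 5.3 shows that $x$ is continuous on $L$. Extend it to an element of $S$. The tail $\sum_{j>j_0}c_{j-1}m(L_j)$ is nonpositive on $S$ and vanishes at $x$, so it lies in $T(\delta_S)$. $\square$

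Let $U\subseteq\mathbb R^d$ be closed and convex with nonempty interior. A vector $h\ne0$ is an *extreme normal* of $U$ if $(h,\sigma_U(h))$ spans an extreme ray of $\operatorname{epi}\sigma_U$. Put
$$\mathcal F(U)=\{F_U(h):h\text{ is an extreme normal of }U\}.$$
For a polyhedron, this is the family of facets. If $0\in\operatorname{int}U$, the polar $U^\circ=\{\sigma_U\le1\}$ is compact and $\operatorname{epi}\sigma_U=\operatorname{cone}(U^\circ\times\{1\})$. The extreme normals are then the positive multiples of the nonzero extreme points $v$ of $U^\circ$, and each such $v$ satisfies $\sigma_U(v)=1$.

When $\operatorname{int}S\neq\emptyset$, we may translate by an interior point and assume that, for some $r>0$,
$$s(t,h)\ge r|h|\quad\text{for all }t\text{ and }h. \tag{5.3}$$
None of the properties considered below is affected by this translation. The set $S^\circ=\{\sigma_S\le1\}$ is then bounded, convex, and compact metrizable in the weak\* topology.

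**Lemma 5.2.** *Assume (5.3). Let $(t_n)$ be a finite or infinite sequence of distinct points, and let $v_n$ be a nonzero extreme point of $\Phi(t_n)^\circ$. Put*
$$M=\Big\{\sum_nb_nv_n\varepsilon_{t_n}:b_n\ge0,\ \sum_nb_n=1\Big\}\subseteq S^\circ .$$
*Let $\mu_0\in M$ have coefficients $\beta_n>0$. If a Borel probability measure $\pi$ on $S^\circ$ has barycenter $\mu_0$, then $\pi$-almost every $\mu$ lies in $M$.*

*Proof.* Approximating $1_{\{t_n\}}$ boundedly and pointwise by continuous functions shows that $\mu\mapsto\mu(\{t_n\})$ is Borel and that $\int\mu(\{t_n\})\,d\pi=\beta_nv_n$. Put $s_n(\mu)=s(t_n,\mu(\{t_n\}))$. By sublinearity, $\int s_n\,d\pi\ge\beta_n$. By Fact 5.2 and (5.3),
$$\sum_ns_n(\mu)+r|\mu|\big(Q\setminus\{t_1,t_2,\dots\}\big)\le1\quad\text{for }\mu\in S^\circ. \tag{5.4}$$
Integrating (5.4) shows that $\int s_n\,d\pi=\beta_n$ for each $n$. It also shows that almost every $\mu$ is carried by $\{t_1,t_2,\dots\}$ and satisfies $\sum_ns_n(\mu)=1$.

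With respect to the probability measure $\beta_n^{-1}s_n\pi$, the vector $\mu(\{t_n\})/s_n(\mu)\in\Phi(t_n)^\circ$ has mean $v_n$. Since $v_n$ is extreme, this vector equals $v_n$ almost surely. Where $s_n(\mu)=0$, (5.3) gives $\mu(\{t_n\})=0$. Thus $\mu(\{t_n\})=s_n(\mu)v_n$ for $\pi$-almost every $\mu$. $\square$

**Theorem 5.1.** *The following assertions are valid:*

(i) *If $\Phi$ is also upper semicontinuous with compact values, then $S$ has the conical SAP.*

(ii) *If $\operatorname{int}S\ne\emptyset$, then $S$ has the conical SAP if and only if both of the following hold:*

- (a) *$\emptyset\notin\mathcal F(\Phi(t))$ for each $t\in Q$;*
- (b) *$\Phi(t)\cap\limsup F_n\ne\emptyset$ whenever $t_n\to t$, $t_n\ne t$ and $F_n\in\mathcal F(\Phi(t_n))$.*

*Proof.* We use the criterion in Theorem 4.1(ii).

(i) The graph of $\Phi$ is compact. Hence the hypotheses of Lemma 5.1 hold for the polar decomposition $\mu=h|\mu|$ of every $\mu\in X^*$. So every cone in Theorem 4.1(ii) contains all tight elements of $\operatorname{epi}\sigma_S$. Being upper, it contains $\operatorname{epi}\sigma_S$.

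(ii) Assume (5.3). The set $\Gamma=\{(t,v):s(t,v)\le1\}$ is compact. The pairs $(t,v)$ with $(t,v\pm w)\in\Gamma$ for some $w\ne0$ form a $\sigma$-compact set. Therefore
$$E=\{(t,v):v\text{ is a nonzero extreme point of }\Phi(t)^\circ\}$$
is Borel.

Let $\mu=h\theta\in\operatorname{dom}\sigma_S$, with $\theta=|\mu|$ and $h$ Borel, $|h|=1$. For almost every $t$, we have $r\le s(t,h(t))<\infty$. By the theorems of Minkowski and Carathéodory, $h(t)/s(t,h(t))$ is a convex combination of at most $d+1$ extreme points of $\Phi(t)^\circ$. The origin has weight zero in it, because $s(t,\cdot)$ equals $1$ at this vector. Thus
$$h(t)=\sum_{i=0}^da_i(t)v_i(t),\qquad s(t,h(t))=\sum_{i=0}^da_i(t),\qquad a_i(t)\ge0,\quad(t,v_i(t))\in E .$$
These conditions define a Borel set. The Jankov–von Neumann selection theorem [10, Theorem 18.1] therefore allows us to choose $a_i$ and $v_i$ measurable, and so Borel after a change on a null set. With $\theta_i=a_i\theta$, we obtain
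$$(\mu,\sigma_S(\mu))=\sum_{i=0}^d\big(v_i\theta_i,\sigma_S(v_i\theta_i)\big). \tag{5.5}$$
If (a) and (b) hold, Lemma 5.1 applies to each summand. This proves sufficiency.

For necessity, we choose data for Lemma 5.2, together with increasing compact convex sets $M_k\subseteq M\setminus\{\mu_0\}$. We require that $M$ be a $G_\delta$ subset of $S^\circ$ and that every support functional in $M$ lie in some $M_k$.

If (a) fails, take one point $t_1$ and a vector $v_1$ with $F_{\Phi(t_1)}(v_1)=\emptyset$. Then $M=\{\mu_0\}$ contains no support functional, and we put $M_k=\emptyset$.

If (b) fails, pass to a subsequence of distinct $t_n$ and write $F_n=F_{\Phi(t_n)}(v_n)$. Put $\beta_n=2^{-n}$ and $M_k=\operatorname{co}\{v_n\varepsilon_{t_n}:n\le k\}$. If an element of $M$ attains its supremum at $x\in S$, then $x(t_n)\in F_n$ whenever $b_n>0$. This occurs for only finitely many $n$, since otherwise $x(t)\in\Phi(t)\cap\limsup F_n$. So the element lies in some $M_k$.

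To see that $M$ is a $G_\delta$ set in this case, consider the $\mu\in S^\circ$ that are carried by $\{t,t_1,t_2,\dots\}$ and satisfy $\mu(\{t_n\})=b_nv_n$ with $b_n\geq0$. They form a closed set on which each $b_n$ is continuous. By (5.4), $M$ is the subset on which $\sum_nb_n>1-1/j$ for every $j$.

In either case, write $S^\circ\setminus M$ as an increasing union of compact sets $W_k$, and put $V_k=\overline{\operatorname{co}}^{\,w^*}(W_k\cup M_k)$. Each point of $V_k$ is the barycenter of a probability measure on $W_k\cup M_k$ [17, Proposition 1.2]. If $\mu_0$ were such a point, Lemma 5.2 would force the measure onto $M_k$, giving $\mu_0\in M_k$. Hence $\mu_0\notin\bigcup_kV_k$. On the other hand, this union contains every support functional in $S^\circ$.

By (5.3), each nonzero $(\mu,\alpha)\in T(\delta_S)$ has $\alpha>0$. Consequently
$$\bigcup_k\{(\lambda\mu,\lambda):\mu\in V_k,\ 0\le\lambda\le k\}$$
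is a convex cone of countable type that contains $T(\delta_S)$ and omits $(\mu_0,1)\in\operatorname{epi}\sigma_S$. So the conical SAP fails. $\square$

For constant constraints, the three conditions can be compared directly.

**Corollary 5.1.** *Let $Q$ be infinite, let $U\subseteq\mathbb R^d$ be closed and convex with nonempty interior, and let $S=C(Q,U)$. Then:*

(i) *$\operatorname{dom}\sigma_S\subseteq\operatorname{im}\partial\delta_S$ if and only if some point of $U$ lies in every member of $\mathcal F(U)$.*

(ii) *$S$ has the FAP if and only if some finite subset of $U$ meets every member of $\mathcal F(U)$.*

(iii) *$S$ has the conical SAP if and only if some compact subset of $U$ meets every member of $\mathcal F(U)$.*

*Proof.* We may assume that $0\in\operatorname{int}U$ and $U\ne\mathbb R^d$. Fix distinct points $t_n\to t$ in $Q$ with $t_n\ne t$. Conditions (a) and (b) of Theorem 5.1 together say that $\sup_{F\in\mathcal F(U)}\operatorname{dist}(0,F)<\infty$. This gives (iii).

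Suppose that $\{z_1,\dots,z_N\}\subseteq U$ meets every member of $\mathcal F(U)$. Split each summand in (5.5) over $N$ Borel sets, with $\langle v_i(\cdot),z_k\rangle=1$ on the $k$th set. The $k$th piece is nonpositive on $S$ and vanishes at the constant function $z_k$. This gives the FAP, and it gives attainment when $N=1$.

Conversely, let $V$ be a countable dense subset of the set of nonzero extreme points of $U^\circ$. Let $(v_n)$ be a sequence in $V$ taking each value infinitely often, and put $\mu_0=\sum_n2^{-n}v_n\varepsilon_{t_n}$. Under the FAP, $(\mu_0,1)$ is a sum of $N$ nonzero elements of $T(\delta_S)$, and under attainment we may take $N=1$. After normalization, $\mu_0$ is a convex combination, with positive weights, of support functionals $\mu_1,\dots,\mu_N\in S^\circ$. By Lemma 5.2, these lie in $M$.

Let $\mu_k$ attain its supremum at $x_k\in S$. Each $t_n$ is charged by some $\mu_k$, so $\max_k\langle v_n,x_k(t_n)\rangle=1$. Passing to the limit gives $\max_k\langle v,x_k(t)\rangle=1$ for all $v\in V$. By density, this holds for all nonzero extreme points of $U^\circ$. Thus $\{x_1(t),\dots,x_N(t)\}$ meets every member of $\mathcal F(U)$. $\square$

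**Example 5.1.** Let $Q=[0,1]$. If $U$ is a square in $\mathbb R^2$, then $C(Q,U)$ has the FAP and fails the attainment condition. If $U$ is the unit disc, then $C(Q,U)$ is the unit ball of the complex space $C[0,1]$. It has the conical SAP and fails the FAP. So, for sets, neither of the implications
$$\text{attainment}\ \Longrightarrow\ \text{FAP}\ \Longrightarrow\ \text{conical SAP}$$
can be reversed.

If $\Phi(0)=[-1,1]$ and $\Phi(t)=[-2,2]$ for $t>0$, then (b) fails. Hence upper semicontinuity cannot be dropped from Theorem 5.1(i).

For constant compact constraints, metrizability is not needed.

**Corollary 5.2.** *Let $\Omega$ be a compact Hausdorff space and let $U\subseteq\mathbb R^d$ be nonempty, compact and convex. Then $S=C(\Omega,U)$ has the conical SAP. In particular, so does $\{u\in L^\infty([0,1],\mathbb R^d):u(t)\in U\text{ a.e.}\}$.*

*Proof.* Let (4.1) hold for the support functionals of $S$. The map $\varphi=(y_n)_n:\Omega\to(\mathbb R^d)^{\mathbb N}$ has a compact metrizable image $Q$, and $y_n=y_n'\circ\varphi$ with $y'_n$ continuous. Put $S'=C(Q,U)$.

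Suppose that $\mu'=h\theta'$ attains its supremum on $S'$ at $x'$. By Fact 5.2, $x'(t)\in F_U(h(t))$ almost everywhere. Lift $\theta'$ to a positive Radon measure $\theta$ on $\Omega$. Then $\mu=(h\circ\varphi)\theta$ attains its supremum on $S$ at $x'\circ\varphi$. Moreover, $\sigma_S(\mu)=\sigma_{S'}(\mu')$ and $\langle\mu,y_n\rangle=\langle\mu',y_n'\rangle$.

Thus (4.1), for $S'$ and $y_n'$, holds for all support functionals. By Theorem 5.1(i), it holds for all functionals. The image $\mu'$ under $\varphi$ of an arbitrary $\mu$ satisfies $\sigma_{S'}(\mu')\le\sigma_S(\mu)$, so (4.1) holds for $\mu$. The last assertion follows from the Gelfand representation of $L^\infty$. $\square$

## 6 Applications to Conic Programming and the Strong CHIP

In [13, section 6], the conical EHP for the family (4.2) is called the closed cone constraint qualification (CCCQ). The BCQ for (4.2) is shown there to be the sharpened strong CHIP at every feasible point.

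**Corollary 6.1.** *Let $X$ and $Z$ be normed spaces. Suppose that $C\cap g^{-1}(-K)$ is nonempty and has the conical SAP. Then the CCCQ holds if and only if the sharpened strong CHIP holds at every feasible point. In particular, this applies when the feasible set is one of the sets in Example 3.2, Theorem 5.1(i) or Corollary 5.2.*

*Proof.* Combine Lemma 2.1, Proposition 4.1 and Theorem 4.1. $\square$

For convex sets $C_1,C_2$ with nonempty intersection, the strong CHIP is the BCQ for $\{\delta_{C_1},\delta_{C_2}\}$. The sum of epigraphs constraint qualification (SECQ),
$$\operatorname{epi}\sigma_{C_1\cap C_2}=\operatorname{epi}\sigma_{C_1}+\operatorname{epi}\sigma_{C_2},$$
is the conical EHP for the same family [13, Proposition 4.3]. Our last result identifies the Banach spaces in which boundedness of a closed solution set is enough.

**Theorem 6.1.** *For a Banach space $X$, the following statements are equivalent:*

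(i) *$X$ is reflexive.*

(ii) *Every nonempty bounded closed convex subset of $X$ has the conical SAP.*

(iii) *The strong CHIP implies the SECQ for all pairs of closed convex subsets of $X$ with nonempty bounded intersection.*

*Proof.* Under (i), bounded closed convex sets are weakly compact and satisfy the attainment condition. This gives (ii), and it gives (iii) by Theorem 3.1.

Now let $X$ be nonreflexive. Up to isomorphism, $X=Y\times\mathbb R$ with $Y$ nonreflexive. By a theorem of James [8], there are $u_n\in B_Y$ and $f_k\in B_{Y^*}$ with $f_k(u_n)=\frac12$ for $k\le n$ and $f_k(u_n)=0$ for $k>n$. Let $f$ be a weak\* cluster point of $(f_k)$. Then $f(u_n)=0$ for all $n$. Define
$$S=\overline{\operatorname{co}}\,\bigcup_n\big(u_n+\tfrac18B_Y\big)\times\{-1/n\}.$$
For each $k$, the inequality $(f_k-f)(y)-ka\ge\frac14$ holds at every generating point $(y,a)$, and hence on $S$. If $(y,0)\in S$, then $(f_k-f)(y)\ge\frac14$ for all $k$, contrary to the choice of $f$. So for $\beta>0$ the supremum $\sigma_S(0,\beta)=0$ is not attained.

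Take $y_n=n^2(u_n,1/n)$ and $\tau_n=n^2$. Since $\sigma_S(y^*,\beta)\ge\langle y^*,u_n\rangle+\frac18\|y^*\|-\beta/n$, we have
$$\langle(y^*,\beta),y_n\rangle-\tau_n\sigma_S(y^*,\beta)\le2\beta n-\tfrac18n^2\|y^*\| .$$
This is bounded above when $y^*\ne0$ or $\beta\le0$, and so for every support functional. For $(y^*,\beta)=(0,1)$, the left side equals $n$. Thus (ii) fails.

Finally, apply the preceding conclusion to the nonreflexive space $Y$. By Theorem 4.1, there is a Lipschitz convex function $g$ on $Y$ with nonempty bounded solution set $S_0=\{g\le0\}$, whose cone $\mathcal K$ satisfies $T(\delta_{S_0})\subseteq\mathcal K\ne\operatorname{epi}\sigma_{S_0}$. Put $C_1=\operatorname{epi}g$ and $C_2=Y\times\{0\}$, so that $C_1\cap C_2=S_0\times\{0\}$. We have
$$\operatorname{epi}\sigma_{C_1}=\{(y^*,-\lambda,\alpha):\lambda\ge0,\ \langle y^*,\cdot\rangle-\alpha\le\lambda g\},\qquad\operatorname{epi}\sigma_{C_2}=\{0\}\times\mathbb R\times\mathbb R_+ .$$
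Their sum is $\{(y^*,\beta,\alpha):(y^*,\alpha)\in\mathcal K\}$. It contains $T(\delta_{S_0\times\{0\}})$ and differs from $\operatorname{epi}\sigma_{S_0\times\{0\}}$. By Lemma 2.1, the pair has the strong CHIP and fails the SECQ. Thus (iii) fails. $\square$

## References

[1] E. Bishop and R. R. Phelps, *The support functionals of a convex set*, Proc. Sympos. Pure Math., 7, Amer. Math. Soc., 1963, pp. 27–35.

[2] R. I. Boţ, S. M. Grad and G. Wanka, *On strong and total Lagrange duality for convex optimization problems*, J. Math. Anal. Appl., 337 (2008), pp. 1315–1325.

[3] N. Dinh, M. A. Goberna, M. A. López and T. Q. Son, *New Farkas-type constraint qualifications in convex infinite programming*, ESAIM Control Optim. Calc. Var., 13 (2007), pp. 580–597.

[4] N. Dinh, M. A. Goberna and M. Volle, *Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria*, arXiv:2503.04226.

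[5] D. H. Fang, C. Li and K. F. Ng, *Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming*, SIAM J. Optim., 20 (2009), pp. 1311–1332.

[6] D. H. Fang, C. Li and K. F. Ng, *Constraint qualifications for optimality conditions and total Lagrange dualities in convex infinite programming*, Nonlinear Anal., 73 (2010), pp. 1143–1159.

[7] V. P. Fonf and J. Lindenstrauss, *Boundaries and generation of convex sets*, Israel J. Math., 136 (2003), pp. 157–172.

[8] R. C. James, *Weak compactness and reflexivity*, Israel J. Math., 2 (1964), pp. 101–119.

[9] O. F. K. Kalenda, *(I)-envelopes of closed convex sets in Banach spaces*, Israel J. Math., 162 (2007), pp. 157–181.

[10] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[11] V. Klee, *Extremal structure of convex sets*, Arch. Math., 8 (1957), pp. 234–240.

[12] C. Li, K. F. Ng and T. K. Pong, *The SECQ, linear regularity and the strong CHIP for infinite system of closed convex sets in normed linear spaces*, SIAM J. Optim., 18 (2007), pp. 643–665.

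[13] C. Li, K. F. Ng and T. K. Pong, *Constraint qualifications for convex inequality systems with applications in constrained optimization*, SIAM J. Optim., 19 (2008), pp. 163–187.

[14] W. Li, C. Nahak and I. Singer, *Constraint qualifications for semi-infinite systems of convex inequalities*, SIAM J. Optim., 11 (2000), pp. 31–52.

[15] E. Michael, *Continuous selections. I*, Ann. of Math., 63 (1956), pp. 361–382.

[16] A.-P. Perkkiö, *Conjugates of integral functionals on continuous functions*, arXiv:1701.03745.

[17] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Springer, 2001.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] R. T. Rockafellar, *Integrals which are convex functionals, II*, Pacific J. Math., 39 (1971), pp. 439–469.

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
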